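# Comprehensive Robust Counterparts by Comparison of Coefficients

Claude

*Autonomous unpublished manuscript*

## A Short Proof for Scalar Constraints and Box Uncertainty

**Abstract.** We give a short proof of the theorem of Ben-Tal, Boyd and Nemirovski that converts a Comprehensive Robust Counterpart into an explicit convex program. The hypotheses are theirs: scalar bi-affine constraints with fixed recourse, a box as the normal range of the data, coordinatewise sign restrictions on deviations, weighted maximum distances, and a convex objective and sensitivity set. We correct two misprints in the original formulas. The proof maximizes an affine function over one growing box and compares coefficients. It uses no decomposition lemma, recessive cones or duality.

Its first step also leads to a short proof of the same authors' decomposition result for vector-valued affine constraints with closed convex target sets.

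## 1. Introduction

This paper gives a simpler proof of the main theorem of Ben-Tal, Boyd and Nemirovski [2, Theorem 1]. We first recall what the theorem is about and how such results have been proved.

*Comprehensive Robust Counterparts.* Consider a problem

$$\min_\chi\{F_0(\chi,\zeta): F_i(\chi,\zeta)\in K_i,\ i=1,\dots,I\}\tag{1}$$

with uncertain data $\zeta=(\zeta^1,\dots,\zeta^L)$. As in [5], the decisions may depend affinely on the data. The Comprehensive Robust Counterpart (CRC) of [2], now usually called *globalized*, assigns a normal range $\mathcal U_\ell$ to each block $\zeta^\ell$. It then requires

$$\operatorname{dist}(F_i(\chi(\zeta),\zeta),K_i)\le\sum_{\ell=1}^L\alpha_{i\ell}\operatorname{dist}(\zeta^\ell,\mathcal U_\ell)\tag{2}$$

for all possible data. The theorem replaces these infinitely many conditions by an explicit finite convex system. It applies to scalar bi-affine constraints with fixed recourse, when the normal ranges and the unit balls of admissible deviations are boxes. Section 2 gives the exact hypotheses.

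*A. Proofs by decomposition.* The proof in [2] splits (2) into two kinds of semi-infinite conditions: feasibility on the normal range, and bounds on distances to the recessive cone of $K_i$. The splitting is proved for one block by a subsequence argument, and then extended to several blocks. Each kind of condition is then evaluated for a point, a segment and a ray.

The simplest earlier argument known to us is in the monograph of Ben-Tal, El Ghaoui and Nemirovski [4, Chapter 3], which we describe from memory. It proves the splitting directly for one linear inequality. Necessity comes from sending the data to infinity along a ray, and sufficiency from choosing a nearest normal point. To reach the theorem, one must also handle the blocks and the two-sided constraints, and evaluate both kinds of semi-infinite conditions.

*B. Proofs by duality.* Gorissen et al. [6] and Ben-Tal et al. [3] derive globalized counterparts through convex duality. Their methods cover more general models, but are heavier than the present theorem requires.

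*The approach* taken here omits the splitting. The data whose blocks lie within distances $t_1,\dots,t_L$ of their normal ranges form a box. The corner of this box at which an affine function is largest is selected by the signs of its coefficients, whatever $t$ is. The largest value is therefore affine in $t$. So is the largest value that (2) permits, and comparing coefficients gives the theorem. Each step is an equivalence, so both implications, all blocks and all types of constraints are treated at once. The theorem is elementary to begin with, and the gain over [4] is smaller than the gain over [2]: the splitting lemma disappears, and one maximization replaces two.

The ingredients have precedents. Imposing robust constraints on a nested family of sets, with a guarantee that weakens as the set grows, is the idea of the soft robust model of Ben-Tal, Bertsimas and Brown [1]. Kurtz and van Parys [7] use the worst-case cost as a function of the radius in a regret model, including the case of affine worst-case costs. Coordinatewise worst cases in robust linear programming go back to Soyster [8]. Our contribution is only the proof assembled from these ideas; the results belong to [2].

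Section 2 fixes the setting. Section 3 contains the whole proof of the theorem. Section 4, which that proof does not use, recovers the general decomposition result of [2].

## 2. The Comprehensive Robust Counterpart

### 2.1. The setup

*Data.* For $\ell=1,\dots,L$, let $\mathcal U_\ell\subset\mathbf R^{n_\ell}$ be a nonempty compact convex set and $\mathcal L_\ell\subset\mathbf R^{n_\ell}$ a closed convex cone. The normal range and the set of possible data are

$$\mathcal U=\prod_\ell\mathcal U_\ell,\qquad \mathcal Z=\prod_\ell(\mathcal U_\ell+\mathcal L_\ell).$$

*Distances.* A *Minkowski function* is a function $\phi:\mathbf R^n\to\mathbf R$ that is subadditive, positively homogeneous and positive away from the origin. It is continuous and has compact sublevel sets. For a nonempty closed set $Y$ and a closed convex cone $C$, the minimum in

$$\operatorname{dist}_\phi(v,Y|C)=\min\{\phi(e):e\in C,\ v-e\in Y\},\qquad v\in Y+C,\tag{3}$$

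is therefore attained. When $C=\mathbf R^n$ we write $\operatorname{dist}_\phi(v,Y)$.

*Decision rules.* The decisions have the form $\chi_j(\zeta)=\eta_j^0+\langle\eta_j,P_j\zeta\rangle$ with given matrices $P_j$, and $\eta$ denotes the collection of all their coefficients. We assume *bi-affinity*: each $F_i$ is affine in $\chi$ and in $\zeta$ separately. We also assume *fixed recourse*: if $P_j\ne0$, the coefficient of $\chi_j$ in each $F_i$ does not depend on $\zeta$. Substituting the rules into $F_i$ then produces no quadratic terms, so

$$f_i(\zeta):=F_i(\chi(\zeta),\zeta)=\omega_i[\eta]+\sum_\ell\Omega_i^\ell[\eta]\zeta^\ell,\qquad 0\le i\le I,\tag{4}$$

with $\omega_i[\eta]$ and $\Omega_i^\ell[\eta]$ affine in $\eta$. We suppress the argument $[\eta]$ below.

### 2.2. The problem

Let $K_i$ be nonempty closed convex sets, let $\psi_i,\phi_{i\ell}$ be Minkowski functions, and let $\mathcal A$ be a subset of the nonnegative orthant. The CRC of (1) is

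$$\begin{aligned}
\min_{\eta,\ \sigma,\ \alpha\in\mathcal A}\quad&\Phi(\sigma,\alpha)\\
\text{s.t.}\quad&f_0(\zeta)-\sigma\le\sum_\ell\alpha_{0\ell}\operatorname{dist}_{\phi_{0\ell}}(\zeta^\ell,\mathcal U_\ell|\mathcal L_\ell)&&\forall\zeta\in\mathcal Z,\\
&\operatorname{dist}_{\psi_i}(f_i(\zeta),K_i)\le\sum_\ell\alpha_{i\ell}\operatorname{dist}_{\phi_{i\ell}}(\zeta^\ell,\mathcal U_\ell|\mathcal L_\ell)&&\forall\zeta\in\mathcal Z,\ 1\le i\le I.
\end{aligned}\tag{5}$$

### 2.3. Structural assumptions

The hypotheses of [2, Theorem 1] are the following.

**H.1.** The normal ranges and the cones are

$$\mathcal U_\ell=\{\zeta^\ell:\underline z^\ell\le\zeta^\ell\le\overline z^\ell\},\qquad \mathcal L_\ell=\{e:e_j\ge0\ (j\in J_\ell),\ e_j=0\ (j\in I_\ell)\}.$$

**H.2.** Each $K_i$ is a point, a segment or a ray in $\mathbf R$. Accordingly, $\psi_i(v)=\max[r_i^+v,-r_i^-v]$ with $r_i^\pm>0$.

**H.3.** The set $\mathcal A$ is closed and convex, and $\Phi$ is convex.

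**H.4.** $\phi_{i\ell}(e)=\max_j\max[p^+_{i\ell j}e_j,-p^-_{i\ell j}e_j]$ with all $p^\pm_{i\ell j}>0$.

Under H.1 and H.4,

$$\{e\in\mathcal L_\ell:\phi_{i\ell}(e)\le1\}=\prod_j[-\kappa^-_{i\ell j},\kappa^+_{i\ell j}],\tag{6}$$

where

$$\kappa^+_{i\ell j}=\begin{cases}1/p^+_{i\ell j},&j\notin I_\ell,\\0,&j\in I_\ell,\end{cases}\qquad
\kappa^-_{i\ell j}=\begin{cases}1/p^-_{i\ell j},&j\notin I_\ell\cup J_\ell,\\0,&j\in I_\ell\cup J_\ell.\end{cases}$$

## 3. Processing (5)

The first constraint of (5) has a nonnegative right-hand side, so its left-hand side can be replaced by $\max[f_0(\zeta)-\sigma,0]$. This is the distance from $f_0(\zeta)$ to $K_0=(-\infty,\sigma]$, with $r_0^\pm=1$. Hence, after fixing $\eta$, $\sigma$ and $\alpha\ge0$ and dropping the index $i$, every constraint reads

$$\operatorname{dist}_\psi(f(\zeta),K)\le\sum_\ell\alpha_\ell\operatorname{dist}_{\phi_\ell}(\zeta^\ell,\mathcal U_\ell|\mathcal L_\ell)\qquad\forall\zeta\in\mathcal Z.\tag{7}$$

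### 3.1. Removing the distances

This step does not use H.1–H.4. By (3) and homogeneity (positivity, when $s=0$), for every $s\ge0$,

$$\{v\in Y+C:\operatorname{dist}_\phi(v,Y|C)\le s\}=Y+s\{e\in C:\phi(e)\le1\}.\tag{8}$$

Put

$$B_\ell=\{e\in\mathcal L_\ell:\phi_\ell(e)\le1\},\qquad D=\{v:\psi(v)\le1\},\qquad Q(t)=\prod_\ell(\mathcal U_\ell+t_\ell B_\ell).$$

Since $\alpha\ge0$, constraint (7) says exactly that $\operatorname{dist}_\psi(f(\zeta),K)\le\langle\alpha,t\rangle$ whenever $\zeta\in\mathcal Z$ and $t_1,\dots,t_L$ are upper bounds on the $L$ distances on its right-hand side. By (8), applied on both sides, (7) is therefore equivalent to

$$f(Q(t))\subset K+\langle\alpha,t\rangle D\qquad\forall t\in\mathbf R^L_+.\tag{9}$$

### 3.2. Comparing coefficients

Now assume H.1, H.2 and H.4. Write $K=\{v:v\le b^+,\ -v\le b^-\}$, with $b^+$ or $b^-$ equal to $+\infty$ for a ray. For a sign $\epsilon\in\{+,-\}$, identified with $\pm1$, put

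$$N^\epsilon=\epsilon\omega+\sum_{\ell,j}\max[\epsilon\Omega^\ell_j\overline z^\ell_j,\ \epsilon\Omega^\ell_j\underline z^\ell_j],\qquad
S^\epsilon_\ell=\sum_j\max[\epsilon\Omega^\ell_j\kappa^+_{\ell j},\ -\epsilon\Omega^\ell_j\kappa^-_{\ell j}].\tag{10}$$

**Proposition 1.** *Under H.1, H.2 and H.4, and for $\alpha\ge0$, constraint (7) holds if and only if, for each sign $\epsilon$ with $b^\epsilon<\infty$,*

$$N^\epsilon\le b^\epsilon\qquad\text{and}\qquad r^\epsilon S^\epsilon_\ell\le\alpha_\ell,\quad\ell=1,\dots,L.\tag{11}$$

*Proof.* By (6), $Q(t)$ is the box with sides $[\underline z^\ell_j-t_\ell\kappa^-_{\ell j},\ \overline z^\ell_j+t_\ell\kappa^+_{\ell j}]$. To maximize $\epsilon f$ over it, take the right endpoint where $\epsilon\Omega^\ell_j\ge0$ and the left endpoint elsewhere. The same choice selects the larger entry of each maximum in (10). Thus

$$\max_{Q(t)}\epsilon f=N^\epsilon+\sum_\ell t_\ell S^\epsilon_\ell.$$

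Since $D=[-1/r^-,1/r^+]$, the interval $K+\langle\alpha,t\rangle D$ is given by the inequalities $\epsilon v\le b^\epsilon+\langle\alpha,t\rangle/r^\epsilon$ with $b^\epsilon$ finite. So (9) says that, for these signs,

$$(N^\epsilon-b^\epsilon)+\sum_\ell t_\ell\,(S^\epsilon_\ell-\alpha_\ell/r^\epsilon)\le0\qquad\forall t\in\mathbf R^L_+.$$

An affine function is nonpositive on $\mathbf R^L_+$ exactly when its constant term and all its slopes are nonpositive. This is (11). □

### 3.3. Summary

It remains to write (11) in the form used in [2]. Restore the index $i$ in (10), and put

$$c_i=\omega_i+\sum_{\ell,j}\Omega^\ell_{ij}\frac{\underline z^\ell_j+\overline z^\ell_j}{2},\qquad R_i=\sum_{\ell,j}\frac{\overline z^\ell_j-\underline z^\ell_j}{2}\,|\Omega^\ell_{ij}|.$$

The identity $\max[x,y]=\frac{x+y}2+\frac{|x-y|}2$ gives $N_i^\pm=\pm c_i+R_i$.

**Theorem 1** (Ben-Tal, Boyd and Nemirovski [2]). *Assume bi-affinity, fixed recourse and H.1–H.4. Then $(\eta,\sigma,\alpha)$ is feasible for (5) if and only if $\alpha\in\mathcal A$ and the following conditions hold.*

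*(a) For the objective,*

$$N_0^+\le\sigma,\qquad S^+_{0\ell}\le\alpha_{0\ell}\quad\forall\ell.$$

*(b) For each $i\ge1$ with $K_i=\{0\}$,*

$$\begin{gathered}
c_i=0,\qquad\Omega^\ell_{ij}=0\ \text{ whenever }\underline z^\ell_j<\overline z^\ell_j,\\
r_i^+S^+_{i\ell}\le\alpha_{i\ell},\quad r_i^-S^-_{i\ell}\le\alpha_{i\ell}\ \text{ whenever }\underline z^\ell_j=\overline z^\ell_j\text{ for some }j.
\end{gathered}$$

*(c) For each $i\ge1$ with $K_i=[-1,1]$,*

$$c_i+R_i\le1,\qquad c_i-R_i\ge-1,\qquad r_i^+S^+_{i\ell}\le\alpha_{i\ell},\quad r_i^-S^-_{i\ell}\le\alpha_{i\ell}\quad\forall\ell.$$

*(d) For each $i\ge1$ with $K_i=(-\infty,0]$,*

$$N_i^+\le0,\qquad r_i^+S^+_{i\ell}\le\alpha_{i\ell}\quad\forall\ell.$$

*Any $K_i$ that has not been normalized to one of these three sets contributes its conditions (11). Minimizing $\Phi(\sigma,\alpha)$ subject to this system is a convex program equivalent to (5).*

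*Proof.* Conditions (a), (c) and (d) are (11) with $(b^+,b^-)=(\sigma,\infty)$, $(1,1)$ and $(0,\infty)$, respectively.

For $(b^+,b^-)=(0,0)$, the inequalities $N_i^\pm\le0$ say that $|c_i|+R_i\le0$, which is the first line of (b). Given that line, a block with $\underline z^\ell_j<\overline z^\ell_j$ for all $j$ has $S^\pm_{i\ell}=0$, so its inequalities in (11) hold automatically. The other blocks give the second line of (b).

Finally, $c_i$ and $\Omega^\ell_{ij}$ are affine in $\eta$, while $N_i^\pm$, $S^\pm_{i\ell}$ and $R_i$ are sums of maxima of affine functions of $\eta$. Together with H.3, this makes the program convex. □

*Remark 1.* Our statement corrects two misprints in [2].

First, problem (14) of that paper prints $\mathcal Z_\ell$ inside the distances, which would make them all vanish. Its Definition 1 and its relation (17) have $\mathcal U_\ell$, as we do.

Second, the last inequality of its $(46_d)$ sums over both $\ell$ and $j$, although $\ell$ is a free index. The sum must run over $j$ alone, as in its (40) and in (d) above. To see this, take two scalar blocks with $\mathcal U_\ell=\{0\}$, $\mathcal L_\ell=\mathbf R$ and $\alpha_\ell=1$, and let all Minkowski functions be the absolute value. For $f(\zeta)=\zeta^1+\zeta^2$ and $K=(-\infty,0]$, constraint (7) is the true inequality $\max[\zeta^1+\zeta^2,0]\le|\zeta^1|+|\zeta^2|$. The double sum would require $2\le1$.

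## 4. A further application: vector-valued constraints

We now drop H.1–H.4. Inclusion (9) also gives the general decomposition [2, Corollary 1], whose one-block case is [2, Proposition 1]. For necessity we keep the idea from [2] of moving along a ray, with nested compact sets in place of a subsequence.

The recessive cone of a nonempty closed convex set $K$ is the closed convex cone

$$\operatorname{Rec}(K)=\{h:x+\lambda h\in K\ \ \forall x\in K,\ \lambda\ge0\}.$$

**Proposition 2** ([2]). *Let $\mathcal U_\ell,\mathcal L_\ell$ be as in Section 2.1, let $K\subset\mathbf R^k$ be nonempty, closed and convex, and let $\psi,\phi_\ell$ be Minkowski functions. For $f(\zeta)=\omega+\sum_\ell\Omega^\ell\zeta^\ell$ and $\alpha\ge0$, constraint (7) holds if and only if*

$$f(\mathcal U)\subset K\qquad\text{and}\qquad\max_{e\in B_\ell}\operatorname{dist}_\psi(\Omega^\ell e,\operatorname{Rec}(K))\le\alpha_\ell\quad\forall\ell.\tag{12}$$

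*Proof.* By (8), the second condition says that $\Omega^\ell B_\ell\subset\operatorname{Rec}(K)+\alpha_\ell D$. If (12) holds, then convexity of $D$ gives

$$f(Q(t))=f(\mathcal U)+\sum_\ell t_\ell\Omega^\ell B_\ell\subset K+\operatorname{Rec}(K)+\langle\alpha,t\rangle D=K+\langle\alpha,t\rangle D,$$

which is (9).

Conversely, assume (9). Taking $t=0$ gives $f(\mathcal U)\subset K$. Fix $\ell$, $v\in f(\mathcal U)$ and $w\in\Omega^\ell B_\ell$. Taking $t_\ell=s>0$ and the other entries of $t$ zero gives $v+sw\in K+s\alpha_\ell D$. Hence the compact sets

$$(w-\alpha_\ell D)\cap s^{-1}(K-v),\qquad s>0,$$

are nonempty. They decrease as $s$ grows, because $K-v$ is convex and contains the origin. They therefore have a common point $h$. Thus $w\in h+\alpha_\ell D$, and $v+sh\in K$ for all $s>0$. For $x\in K$ and $\lambda\ge0$, convexity and closedness of $K$ give

$$x+\lambda h=\lim_{s\to\infty}\Big[\Big(1-\frac\lambda s\Big)x+\frac\lambda s(v+sh)\Big]\in K.$$

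So $h\in\operatorname{Rec}(K)$, and $w\in\operatorname{Rec}(K)+\alpha_\ell D$ as required. □
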